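\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{definition}{Definition}
\newtheorem{alg}{Algorithm}
\newtheorem*{keywords}{Keywords}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcX}{\mathcal{X}}

\begin{document}

\title{A One-Comparison Proof of the Last-Iterate Bound
for Modified Fej\'er Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Lin, Rosasco, Villa and Zhou on
the objective value at the last term of a modified Fej\'er sequence. We add a
penalty to each objective value, select the iterate with the smallest penalized
value, and sum the defining inequality at that single point. The proof uses no
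suffix averages, no recursion and no convexity. The rates for polynomially
decaying parameters follow, with smaller constants.
\end{abstract}

\begin{keywords}
{\small\em Fej\'er sequences, last iterate, maximum principle, subgradient method}
\end{keywords}

\section{Introduction}

Many first-order methods satisfy a one-step inequality that links the distance
to a reference point with the gap in objective values. Summing it at a minimizer
bounds the error of the best iterate. Lin, Rosasco, Villa and Zhou \cite{LRVZ}
called sequences satisfying such an inequality modified Fej\'er, and proved that
the inequality also controls the last iterate, even for a nonconvex objective.

The usual proofs of last-iterate bounds after $T$ steps combine about $T$
comparisons, each with a different reference point. The proof in \cite{LRVZ}
uses the suffix averages of Shamir and Zhang \cite{SZ}, in the form given in
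\cite{LRZ}; see also \cite{Orabona,DCMM}. Every past iterate serves as a
reference point, and an identity between successive averages assembles the
resulting estimates. For convex problems, one can instead move the reference
point along convex combinations of the iterates \cite{ZG,LZ}, or propagate a
bound on a Moreau envelope whose parameter shrinks at each step \cite{GS,CR}.
These two techniques give exact constants for specific algorithms, which is not
our aim.

We show that, for the theorem of \cite{LRVZ}, one reference point is enough. It
is the best iterate for a penalized objective, and once it is chosen the proof
is a single chain of inequalities. The idea has two antecedents. Comparisons
with an unpenalized best iterate are one step in the analysis of stagewise
stepsizes in \cite{JNN}, and in the dimension-dependent bound of \cite{BCCP}.
Adding an explicit barrier and inspecting an extremal point is the standard way
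to prove a maximum principle. To our knowledge, their combination below is new.

\section{Modified Fej\'er Sequences}

Let $\mcH$ be a real Hilbert space, and let
$f\colon\mcH\to\left]-\infty,+\infty\right]$ be a proper function whose set of
minimizers $\mcX$ is nonempty. Write $f_*=\min f$,
$d(x,\mcX)=\inf_{z\in\mcX}\|x-z\|$ and $\mR_+=\left[0,+\infty\right[$.
Sequences are indexed from $1$, and $0\cdot\infty=0$.

\begin{definition}[\cite{LRVZ}]
Let $\{(\eta_t,\xi_t)\}_{t\ge1}\subset\mR_+^2$. We call
$\{x_t\}_{t\ge1}\subset\mcH$ a modified Fej\'er sequence for $f$, with
parameters $(\eta_t,\xi_t)$, when for all $t\ge1$ and $x\in\dom f$,
\begin{equation}\label{e:fejer}
\|x_{t+1}-x\|^2\le\|x_t-x\|^2-\eta_t\bigl(f(x_t)-f(x)\bigr)+\xi_t .
\end{equation}
\end{definition}

The first result is the main theorem of that paper, \cite[Theorem 2.3]{LRVZ}.

\begin{thm}\label{t:main}
Suppose that $\{x_t\}_{t\ge1}$ is a modified Fej\'er sequence for $f$ with
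parameters $(\eta_t,\xi_t)$, and that $\{\eta_t\}_{t\ge1}$ is non-increasing.
For every integer $T\ge1$,
\begin{equation}\label{e:main}
\eta_T\bigl(f(x_T)-f_*\bigr)\le
\frac{d(x_1,\mcX)^2}{T}+\sum_{t=1}^{T-1}\frac{\xi_t}{T-t}+\xi_T .
\end{equation}
\end{thm}

\begin{proof}
We may assume $\eta_T>0$, so that $f(x_1),\dots,f(x_T)$ are finite by
\eqref{e:fejer}. Take $x_0\in\mcX$ and put $\eta_0=0$ and
$\xi_0=\|x_1-x_0\|^2$. Then \eqref{e:fejer} also holds for $t=0$ at $x=x_0$.
Define the penalized values
\[
v_t=f(x_t)+\sum_{s=t}^{T-1}\frac{\xi_s}{\eta_{s+1}+\dots+\eta_T},
\qquad 0\le t\le T,
\]
and let $v_j$ be the smallest of them. Then
\begin{equation}\label{e:chain}
\eta_T(v_T-v_0)\le\sum_{t=j}^{T}\eta_t(v_t-v_j)
=\sum_{t=j}^{T}\eta_t\bigl(f(x_t)-f(x_j)\bigr)-\sum_{s=j}^{T-1}\xi_s
\le\xi_T .
\end{equation}
The first step holds because every summand is nonnegative and the last one is at
least $\eta_T(v_T-v_0)$. The second holds because, for $j\le s<T$, the fraction
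$\xi_s/(\eta_{s+1}+\dots+\eta_T)$ is subtracted in $v_t-v_j$ exactly for
$t=s+1,\dots,T$, so its total weight cancels its denominator. The third is
\eqref{e:fejer} at $x=x_j$, summed over $t=j,\dots,T$, with
$\|x_{T+1}-x_j\|^2\ge0$ dropped. Written out, \eqref{e:chain} says that
\begin{equation}\label{e:general}
\eta_T\bigl(f(x_T)-f(x_0)\bigr)\le
\sum_{s=0}^{T-1}\frac{\eta_T\,\xi_s}{\eta_{s+1}+\dots+\eta_T}+\xi_T .
\end{equation}
Use $\eta_{s+1}+\dots+\eta_T\ge(T-s)\eta_T$ and take the infimum over
$x_0\in\mcX$.
\end{proof}

\begin{rem}\
\begin{itemize}
\item[(i)] We used \eqref{e:fejer} only at $x_j$, which is a minimizer or an
iterate. The proof therefore covers the weaker hypothesis of
\cite[Remark 2.1(iii)]{LRVZ}, in which \eqref{e:fejer} is required only for
$x\in\mcX\cup\{x_t\}_{t\ge1}$. Taking $\xi_t=0$ for all $t\ge1$ in
\eqref{e:main} gives \cite[Corollary 2.4]{LRVZ}.
\item[(ii)] The derivation of \eqref{e:general} works for any positive
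$\eta_1,\dots,\eta_T$, monotone or not, and any $x_0\in\dom f$. In particular,
it does not need a minimizer. For stochastic gradient methods on convex
problems, bounds with such tail sums of stepsizes are known \cite{DCMM,LZ}.
\end{itemize}
\end{rem}

The second result of \cite{LRVZ} specializes \eqref{e:main} to polynomially
decaying parameters. We prove it with the constant
\begin{equation}\label{e:c}
c_q=\begin{cases}
5 & \text{if } 0\le q\le1,\\[0.5ex]
\dfrac{3q-1}{q-1} & \text{if } q>1.
\end{cases}
\end{equation}
The constant in \cite[Theorem 2.5]{LRVZ} is $5+2/(1-q)$ for $q<1$, $9$ for
$q=1$, and $(2^q+3q-1)/(q-1)$ for $q>1$. It exceeds $c_q$ in each case, so the
statement below implies the original one.

\begin{thm}\label{t:rate}
Let $\eta>0$, $\theta_1\in\left[0,1\right[$ and $\xi,\theta_2\in\mR_+$. Suppose
that $\{x_t\}_{t\ge1}$ is a modified Fej\'er sequence for $f$ whose parameters
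satisfy $\eta_t=\eta t^{-\theta_1}$ and $\xi_t\le\xi t^{-\theta_2}$. For every
integer $T\ge3$,
\[
f(x_T)-f_*\le\frac{d(x_1,\mcX)^2}{\eta}\,T^{\theta_1-1}
+\frac{\xi c_{\theta_2}}{\eta}\,(\log T)^{\mathbf 1_{\{\theta_2\le1\}}}\,
T^{\theta_1-\min\{\theta_2,1\}} .
\]
\end{thm}

Only a numerical sum remains to be estimated. The symmetry
$t\leftrightarrow T-t$ does this without splitting the range of summation.

\begin{lemma}\label{l:sum}
For every $q\in\mR_+$ and every integer $T\ge3$,
\begin{equation}\label{e:sum}
\sum_{t=1}^{T-1}\frac{t^{-q}}{T-t}+T^{-q}\le
c_q\,(\log T)^{\mathbf 1_{\{q\le1\}}}\,T^{-\min\{q,1\}} .
\end{equation}
\end{lemma}

\begin{proof}
Put $p=\max\{q,1\}$ and $Z=\sum_{t=1}^{T-1}t^{-p}$. For $1\le t<T$, the weighted
inequality of arithmetic and geometric means gives
\[
\frac{T\,t^{-p}}{T-t}=t^{-p}+\frac{t^{1-p}}{T-t}
\le t^{-p}+\Bigl(1-\frac1p\Bigr)t^{-p}+\frac1p\,(T-t)^{-p},
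\]
and the right-hand sides add up to $2Z$. Since $t^{-q}\le T^{p-q}t^{-p}$ and
$p-q-1=-\min\{q,1\}$, the left-hand side of \eqref{e:sum} is at most
$(2Z+1)T^{-\min\{q,1\}}$. Finally, $Z\le1+\int_1^Tu^{-p}\,du$. Hence
$2Z+1\le3+2\log T\le5\log T$ if $q\le1$, and $2Z+1\le3+2/(q-1)=c_q$ if $q>1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rate}]
Insert $\xi_t\le\xi t^{-\theta_2}$ in \eqref{e:main}, apply Lemma~\ref{l:sum}
with $q=\theta_2$, and divide by $\eta_T=\eta T^{-\theta_1}$.
\end{proof}

\section{Applications in Convex Optimization}

To apply Theorem~\ref{t:rate} to an algorithm, one checks \eqref{e:fejer}. Our
proof leaves this step unchanged, and we refer to \cite[Section 3]{LRVZ} for the
forward-backward, incremental and Douglas--Rachford methods. As an illustration
we treat the projected approximate subgradient method, studied in
\cite{AIS,LRVZ}.

Let $D\subset\mcH$ be nonempty, closed and convex, and let $l\colon\mcH\to\mR$
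be convex and continuous. Let $f$ equal $l$ on $D$ and $+\infty$ elsewhere, and
assume as before that $\mcX\neq\emptyset$. For $\epsilon\ge0$, the notation
$g\in\partial_\epsilon l(x)$ means that
$l(y)\ge l(x)+\langle g,y-x\rangle-\epsilon$ for all $y\in\mcH$.

\begin{alg}\label{a:proj}
Start from $x_1\in D$. At step $t\ge1$, given $\alpha_t>0$ and $\epsilon_t\ge0$,
pick $g_t\in\partial_{\epsilon_t}l(x_t)$ and let $x_{t+1}$ be the projection of
$x_t-\alpha_tg_t$ onto $D$.
\end{alg}

\begin{thm}
Let $\alpha>0$, $\theta\in\left[0,1\right[$ and $B,\epsilon\in\mR_+$. Suppose
that in Algorithm~\ref{a:proj} we have $\alpha_t=\alpha t^{-\theta}$,
$\epsilon_t\le\epsilon\alpha_t$ and $\|g_t\|\le B$ for all $t\ge1$. For every
integer $T\ge3$,
\[
f(x_T)-f_*\le\frac{d(x_1,\mcX)^2}{2\alpha}\,T^{\theta-1}
+\frac{\alpha(B^2+2\epsilon)c_{2\theta}}{2}\,
(\log T)^{\mathbf 1_{\{2\theta\le1\}}}\,T^{-\min\{\theta,1-\theta\}} .
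\]
\end{thm}

\begin{proof}
Let $x\in D$. The projection is nonexpansive and $x_t\in D$, so
\begin{align*}
\|x_{t+1}-x\|^2
&\le\|x_t-x\|^2-2\alpha_t\langle g_t,x_t-x\rangle+\alpha_t^2B^2\\
&\le\|x_t-x\|^2-2\alpha_t\bigl(f(x_t)-f(x)\bigr)+\alpha_t^2(B^2+2\epsilon).
\end{align*}
Apply Theorem~\ref{t:rate} with $\eta=2\alpha$, $\xi=\alpha^2(B^2+2\epsilon)$,
$\theta_1=\theta$ and $\theta_2=2\theta$.
\end{proof}

For $\theta=1/2$ the bound is of order $T^{-1/2}\log T$. With these stepsizes,
the logarithm cannot be removed from a dimension-free bound \cite{HLPR}.

\end{document}
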